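# Lyapunov-dimension mistake bounds for reinforcement learning in deterministic domains with typical rewards

Claude

*Autonomous unpublished manuscript*

**Abstract** We study online reinforcement learning along a single trajectory of an unknown deterministic Lipschitz system, with a compact state space in $\mathbb R^n$, finitely many actions and discounted return. The known mistake bounds are of order $\epsilon^{-n/\theta}$, where $\theta\le1$ is a Hölder exponent of the value function determined by the Lipschitz constant and the discount factor. We show that for almost every reward, in the sense of an arbitrarily small random perturbation, a simple optimistic kernel algorithm makes at most $\epsilon^{-(d/\theta-1)_+-o(1)}$ mistakes. Here $d$ is the Lyapunov dimension of the dynamics, which for smooth dissipative systems can be much smaller than $n$. The dynamics may be unstable or chaotic. We require that at most countably many states lie on two cycles with different first actions. If there is no such state, the bound holds with high probability with a constant that is polynomial in the inverse size of the perturbation. If $d=0$, only finitely many non-optimal actions are ever taken. For learners with finite mistake counts on all Lipschitz systems, we prove that the exponent cannot be lowered for any $d>1$, and that "almost every" cannot be replaced by "every".

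**Keywords** Reinforcement learning · Adaptive resolution · Efficient exploration · Lyapunov dimension · Smoothed analysis

## 1 Introduction

An agent that learns to control a continuous system must generalize from the states it has seen to nearby ones. If continuity is all it knows, the standard guarantees charge it for every cell of a fine cover of the state space. The exponent of the resulting bound is proportional to the dimension of the state. Adaptive resolution is meant to avoid this cost by using fine cells only where good control leads.

Bernstein and Shimkin (2010) analyzed this idea for deterministic systems learned along one trajectory. Let $n$ be the state dimension, $\beta$ the Lipschitz constant of the dynamics and $\gamma$ the discount factor. Their Adaptive-resolution Reinforcement Learning (ARL) algorithm makes about $\epsilon^{-n\max\{1,\log_{1/\gamma}\beta\}}$ mistakes of size $\epsilon$. They also gave a posterior bound in terms of the number of kernels that the algorithm ends up using. They conjectured, with the support of a simulation, that this number is far below the size of the full grid. This leaves open which property of a system determines the cost of adaptive-resolution learning.

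Other guarantees for continuous state spaces fall mainly into two groups. The first uses covering numbers, as in Kakade et al. (2003), Pazis and Parr (2013) and, for deterministic systems, Yang et al. (2019). Cao and Krishnamurthy (2020) and Sinclair et al. (2023) refined such bounds by covering only the near-optimal state-action pairs, which leads to the zooming dimension. Every state has an optimal action, so these covers still extend over the whole state space.

The second group obtains faster rates from assumptions on the solution of the control problem. Examples are margin conditions on the action gap (Farahmand 2011; Hu et al. 2021) and the stability conditions of Duan and Wainwright (2024). Here we derive both a small effective state space and a margin condition from the dynamics, for almost every reward.

Fix $\theta\in(0,1]$ with $\gamma\beta^\theta<1$, so that the bound above is at most of order $\epsilon^{-n/\theta}$. Let $d$ be the Lyapunov (Kaplan–Yorke) dimension of the dynamics, that is, the dimension above which volumes are contracted. Assume that at most countably many states lie on two cycles with different first actions. Our main result is that, for almost every reward, an adaptive kernel algorithm achieves

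$$
\text{mistakes}\le\epsilon^{-(d/\theta-1)_+-o(1)},\qquad \text{kernels}\le\epsilon^{-d/\theta-o(1)} .
$$

The algorithm has no resets and no simulator, and it does not know $d$. The exponents do not involve $n$ or the number of actions, although the constants do. The mistake exponent is the best possible in terms of $d>1$ and $\theta$, among learners with finite mistake counts on the whole Lipschitz class.

For a single smooth map, the Lyapunov dimension bounds the dimension of the attractor (Kaplan and Yorke 1979; Douady and Oesterlé 1980; Hunt 1996), and our covering argument adapts the proofs of this fact. The fact fails for controlled systems, because switching between maps creates dimension. The states reachable under a few contractions can fill a cube, and even a fixed switching rule among contractions can have positive entropy (Kruglikov and Rypdal 2006). For piecewise contractions, generic periodicity results exclude such behavior under suitable hypotheses (Nogueira et al. 2014; Jain and Liverani 2024; Gaivão and Pires 2024). In our setting the maps need not contract. Moreover, the switching set is defined implicitly by Bellman's equation and need not be smooth.

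We show that for a typical reward only boundedly many states with tied actions can be reached from any given state. Near-optimal control then has only subexponentially many ways to act, so it adds nothing to the dimension. The tool is an isolation lemma in the spirit of Mulmuley et al. (1987) and Beier and Vöcking (2006). Its proof is a quantitative form of the convexity argument that Bernard and Contreras (2008) used to bound the number of ergodic minimizing measures of generic Lagrangians. The same lemma shows that only a fraction of about $\epsilon$ of the relevant cells contain a decision with margin below $\epsilon$. This accounts for the $-1$ in the exponent.

Section 2 describes the model, and Sect. 3 gives the definitions and assumptions. The algorithm appears in Sect. 4 and the results in Sect. 5. The upper bounds are proved in Sect. 6 and the lower bounds in Sect. 7. Section 8 concludes.

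## 2 Model and performance metric

A deterministic Markov decision process (MDP) consists of a state space $\mathbb X$, an action space $\mathbb A$, a transition function $f:\mathbb X\times\mathbb A\to\mathbb X$ and a reward function $r:\mathbb X\times\mathbb A\to[r_{\min},r_{\max}]$. We call $(\mathbb X,\mathbb A,f)$ the *plant*.

**Assumption 1** The set $\mathbb A$ is finite, and $\mathbb X$ is a compact subset of $\mathbb R^n$ with the Euclidean norm $|\cdot|$.

At time $t=0,1,\dots$ the agent sees $x_t$, selects $a_t$ and receives $r_t=r(x_t,a_t)$. The next state is $x_{t+1}=f(x_t,a_t)$. Both $f$ and $r$ are unknown to the agent.

Let $\gamma\in(0,1)$ be the discount factor, $V$ the optimal value function and $Q(x,a)=r(x,a)+\gamma V(f(x,a))$. The *gap* is $g(x,a)=V(x)-Q(x,a)\ge0$, and $g_t=g(x_t,a_t)$. Put

$$
V_{\max}=\frac{r_{\max}}{1-\gamma},\qquad V_b=\max\Big\{1,\frac{r_{\max}-r_{\min}}{1-\gamma}\Big\},\qquad H(e)=\Big\lceil\log_{1/\gamma}\frac{4V_b}{e}\Big\rceil\quad(0<e\le1).
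$$

The return collected from time $t$ is $J_t=\sum_{j\ge0}\gamma^jr_{t+j}$. Following Kakade (2003) and Bernstein and Shimkin (2010), we use the action and policy mistake counts

$$
\mathrm{AMC}(\epsilon)=\#\{t:g_t>\epsilon\},\qquad \mathrm{PMC}(\epsilon)=\#\{t:J_t<V(x_t)-\epsilon\}.
$$

Telescoping gives $V(x_t)-J_t=\sum_j\gamma^jg_{t+j}$, and the terms with $j\ge H(\epsilon)$ contribute at most $\epsilon/4$. Hence, for $0<\epsilon\le1$,

$$
\mathrm{AMC}(\epsilon)\le\mathrm{PMC}(\epsilon)\le H(\epsilon)\,\mathrm{AMC}\big((1-\gamma)\epsilon/2\big).\tag{1}
$$

## 3 Preliminaries

### 3.1 Continuity assumption

**Assumption 2** There are known constants $\alpha,\beta>0$ such that each $r(\cdot,a)$ is $\alpha$-Lipschitz and each $f(\cdot,a)$ is $\beta$-Lipschitz.

We fix $\theta\in(0,1]$ with $\gamma\beta^\theta<1$. If $\gamma\beta<1$ we may take $\theta=1$. Otherwise any $\theta<\log_\beta(1/\gamma)$ will do. Define the metric

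$$
\omega(x,y)=L|x-y|^\theta,\qquad L=\max\Big\{1,\frac{\alpha\,(\operatorname{diam}\mathbb X)^{1-\theta}}{1-\gamma\beta^\theta}\Big\}.
$$

The *width* of a set is its diameter under $\omega$. Thus $\mathbb X$ can be covered by $O(e^{-n/\theta})$ sets of width at most $e$.

If the same actions are applied from $x$ and from $y$, the rewards at time $t$ differ by at most $\alpha(\operatorname{diam}\mathbb X)^{1-\theta}(\beta^t|x-y|)^\theta$. The two returns therefore differ by at most $\omega(x,y)$. It follows that $V$ and $Q(\cdot,a)$ are 1-Lipschitz for $\omega$, and that $g(\cdot,a)$ is 2-Lipschitz. Also,

$$
\omega(f(x,a),f(y,a))\le\gamma^{-1}\omega(x,y).\tag{2}
$$

### 3.2 Paths and junctions

For a word $w\in\mathbb A^k$, let $f_w(x)$ be the state obtained by applying its actions in order from $x$. We call $(x,w)$ a *path* of length $k$ with *endpoint* $f_w(x)$. It is a *$\delta$-path* if each of its actions has gap at most $\delta$ at the state where it is taken. A $0$-path is called *optimal*. A *tie* is a state with at least two optimal actions.

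An infinite path is a *trajectory*. A trajectory from $x$ is *$e$-optimal* if its return is at least $V(x)-e$. The space $\mathbb X\times\mathbb A^{\mathbb N}$ of trajectories is compact, and the return is continuous on it.

**Definition 1** (Junction) A *cycle* at $x$ is a nonempty path from $x$ to $x$. The state $x$ is a *junction* if there are two cycles at $x$ with different first actions.

A plant has at most countably many junctions whenever each $f_w$, with $w$ nonempty, has only isolated fixed points. The Appendix shows that a generic $C^1$ plant on a convex body has no junctions.

### 3.3 Lyapunov dimension

The plant is *smooth* if each $f(\cdot,a)$ has a $C^1$ extension to a neighborhood of $\mathbb X$. We then fix such extensions. For a matrix $S$ with singular values $\chi_1\ge\dots\ge\chi_n$, and for $s\in(0,n]$, let

$$
\Psi_s(S)=\chi_1\cdots\chi_l\,\chi_{l+1}^{\,s-l},\qquad l=\lceil s\rceil-1 .
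$$

This function is continuous in $S$ and satisfies $\Psi_s(SS')\le\Psi_s(S)\Psi_s(S')$ (see, e.g., Falconer 1988).

**Definition 2** (Lyapunov Dimension) Let $\mathcal P$ be either the family of all paths or the family of optimal paths. A number $s\in(0,n]$ is *admissible* for $\mathcal P$ if at least one of the following holds:

1. The plant is smooth and, for some $k\ge1$, $\Psi_s(Df_w(x))<1$ for all $(x,w)\in\mathcal P$ of length $k$.
2. $\beta<1$.
3. $s=n$.

The infimum of the admissible numbers is denoted by $d(f)$ for all paths, and by $d(f,r)$ for optimal paths.

Cases 2 and 3 extend the usual definition to plants that are only Lipschitz. We have $d(f,r)\le d(f)\le n$. If $s$ is admissible, so is every number in $[s,n]$.

### 3.4 Typical rewards

Fix functions $\psi_1,\psi_2,\dots$ on $\mathbb X\times\mathbb A$ whose linear span is dense in $C(\mathbb X\times\mathbb A)$, scaled so that $\sum_j(\|\psi_j\|_\infty+\operatorname{Lip}\psi_j)\le1$. For example, one may use scaled monomials multiplied by indicators of actions. Given a Lipschitz base reward $r_0$ and an amplitude $\sigma\in(0,1]$, let

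$$
r=r_0+\sigma\sum_{j\ge1}\xi_j\psi_j,\qquad \xi_j\text{ independent and uniform on }[-1,1].\tag{3}
$$

We assume that $\alpha$, $r_{\min}$ and $r_{\max}$ are valid for every realization. The reward is drawn once, before learning starts, so the agent faces a deterministic MDP. This is a smoothed-analysis model in the sense of Spielman and Teng (2004).

By the *model data* we mean the plant, $\gamma,\alpha,\beta,\theta,r_{\min},r_{\max}$ and $(\psi_j)$. They do not include $r_0$ or $\sigma$.

## 4 The CRL algorithm

The Cone-kernel Reinforcement Learning (CRL) algorithm keeps a finite set $\Phi$ of *kernels*. A kernel is a triple $(y,a,v)$, which records that $Q(y,a)\le v$. The kernels define the upper value function

$$
\widehat Q(x,a)=\min\Big\{V_{\max},\ \min_{(y,a,v)\in\Phi}\big[v+\omega(x,y)\big]\Big\}.
$$

**Algorithm 1** (CRL)

*Input:* $\gamma$, $V_{\max}$, $\omega$, and a storage threshold $\tau\ge0$.

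*Initialization:* $\Phi=\emptyset$.

*For $t=0,1,2,\dots$ do:*

1. Choose $a_t\in\arg\max_a\widehat Q(x_t,a)$ and set $q_t=\widehat Q(x_t,a_t)$.
2. If $t\ge1$, let $v=r_{t-1}+\gamma q_t$. If $v<\widehat Q(x_{t-1},a_{t-1})-\tau$, add $(x_{t-1},a_{t-1},v)$ to $\Phi$.
3. Execute $a_t$, and observe $r_t$ and $x_{t+1}$.

We write $N_\infty$ for the total number of kernels ever stored.

The ingredients of this algorithm are known. The cone-shaped bounds are those of Pazis and Parr (2013) and Yang et al. (2019). The single thresholded back-up per step follows Strehl et al. (2006) and the incremental variant of ARL. The contribution of this paper lies in the bounds.

## 5 Main results

Assumptions 1 and 2 are in force throughout. Theorems 1–3 concern CRL and the random reward (3), and their bounds hold for all initial states simultaneously. The proofs are given in Sects. 6 and 7.

**Theorem 1** *Suppose that the plant has at most countably many junctions, and let $d=d(f,r)$. Almost surely, for every $\eta>0$ there is a constant $C_r<\infty$ such that*

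$$
\mathrm{PMC}(\epsilon)\le C_r\,\epsilon^{-(d/\theta-1)_+-\eta}\qquad\text{for }0<\epsilon\le1,\quad 0\le\tau\le(1-\gamma)^2\epsilon/16,\tag{4}
$$

$$
N_\infty\le C_r\,\tau^{-d/\theta-\eta}\qquad\text{for }0<\tau\le(1-\gamma)/4 .\tag{5}
$$

With $\tau=0$, a single run satisfies (4) for every $\epsilon$. Integrating over $\epsilon$ shows that its total loss $\sum_t(V(x_t)-J_t)$ is finite whenever $d<2\theta$.

In dimension zero the dependence on $\epsilon$ disappears, and no assumption on junctions is needed.

**Theorem 2** *Almost surely on the event $d(f,r)=0$, there are $C_r<\infty$ and $\tau_r>0$ such that $\mathrm{AMC}(0)\le C_r$ for all $\tau\in[0,\tau_r]$.*

The constants above depend on the realized reward. For plants without junctions they can be bounded uniformly.

**Theorem 3** *Suppose that the plant has no junctions, and let $\eta>0$. There is a constant $C$, depending only on $\eta$ and the model data, with the following property. For every $r_0$, $\sigma\in(0,1]$ and $p\in(0,1)$, with probability at least $1-p$, the bounds (4) and (5) hold with $d=d(f)$ and*

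$$
C_r=C\,(p\sigma)^{-6n/\theta}.
$$

*If $d(f)=0$ and $\tau=0$, then on the same event $\mathrm{AMC}(0)\le C(p\sigma)^{-6n/\theta}$.*

For lower bounds we must exclude learners that are tailored to one MDP. Fix $\mathbb X$, $\mathbb A$, $\gamma$, $\alpha$, $\beta$, the reward interval and $x_0$. A possibly randomized learner is *$\epsilon$-sound* if $\mathrm{PMC}(\epsilon)<\infty$ almost surely on every MDP with these parameters. Both ARL and CRL are $\epsilon$-sound when their thresholds are small enough.

**Theorem 4** *Let $d>1$, $\theta\in(0,1]$ and $\eta>0$. There is a smooth plant with two actions, countably many junctions and $d(f)\le d$, together with parameters satisfying $\gamma\beta^\theta<1$, an initial state and a base reward $r_0$, such that the following holds. For $\sigma\le1/20$, every realization of (3) and all small $\epsilon$, every $\epsilon$-sound learner almost surely has*

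$$
\mathrm{AMC}(\epsilon)\ge\epsilon^{-(d/\theta-1)+\eta}.
$$

**Theorem 5** *For every $n\ge2$ and $\gamma\in(0,1)$ there are $c>0$ and an MDP on $[0,1]^n$, with $\alpha=5$ and $\beta=1/2$ and hence $d(f)=0$, such that for all small $\epsilon$ every $\epsilon$-sound learner almost surely has*

$$
\mathrm{AMC}(\epsilon)\ge c\,\epsilon^{-(n-1)/(1+\log_2(1/\gamma))}.
$$

### Discussion

Theorems 1 and 4 identify $d/\theta-1$ as the mistake exponent for typical rewards, in the worst case over plants with countably many junctions and Lyapunov dimension at most $d$, for each $d>1$. A particular plant may be easier. Theorems 2 and 5 show how far apart typical and exceptional rewards can be. On one plant, with $\gamma$ close to 1, a special reward forces an exponent close to $n-1$, while almost every reward is learned exactly after finitely many mistakes.

The dimension $d(f)$ can be bounded without solving the control problem. A linear plant $f(x,a)=Sx+v_a$ with spectral radius below 1 has $d(f)=0$, even if $\gamma\|S\|>1$.

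For a nonlinear example, let $f(x,a)=S\,G(x)+v_a$ on a compact invariant set, where $G$ is $C^1$, $\|DG\|\le\Lambda$ with $\Lambda\ge1$, and $\chi_i(S)\le\exp(-\kappa i^2)$. This is the form of one step of a splitting scheme for a controlled reaction–diffusion equation with $n$ modes. For integer $s$ we have $\Psi_s(Df)\le\Lambda^s\exp(-\kappa s^3/3)$. Therefore

$$
d(f)\le1+\sqrt{3\kappa^{-1}\ln\Lambda},\qquad\text{and we may take }\beta=\Lambda .
$$

Under the junction hypothesis, the exponents in (4) and (5) stay bounded as $n$ grows, whereas the covering exponent $n/\theta$ diverges.

## 6 Analysis of the CRL algorithm

The analysis has four parts. First, we bound the mistakes of CRL by the number of different situations it meets. Second, we bound the probability of simultaneous near-ties. Third, we show that having few near-ties confines near-optimal paths to a set whose dimension is essentially $d$. Finally, we count the cells of this set in which a mistake is possible.

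The letter $C$ denotes a constant that may change from line to line. It may depend on the model data and on the auxiliary parameters $s,\eta,m,K,M,\Gamma$ introduced below. It never depends on $r_0,\sigma,\delta,p,\epsilon,\tau$ or $x_0$.

### 6.1 The upper value function

At all times $\widehat Q\ge Q$. Indeed, while this holds we have $q_t\ge V(x_t)$. Each new kernel then has $v\ge Q(x_{t-1},a_{t-1})$, and its cone lies above $Q$. Consequently the error $E_t=q_t-Q(x_t,a_t)$ satisfies

$$
g_t\le E_t\le V_b,\qquad q_t-V(x_t)\le E_t .
$$

After step 2 at time $t'+1$ we have $\widehat Q(x_{t'},a_{t'})\le r_{t'}+\gamma q_{t'+1}+\tau$. The function $\widehat Q$ never increases, and both $\widehat Q$ and $Q$ are 1-Lipschitz for $\omega$. Hence

$$
E_t\le\gamma E_{t'+1}+2\omega(x_t,x_{t'})+\tau\qquad\text{whenever }t\ge t'+2\text{ and }a_t=a_{t'}.\tag{6}
$$

**Lemma 1** *Let $0<e\le1$, $H=H(e)$ and $\tau\le(1-\gamma)e/4$.*

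*(a) If the visited states are covered by $N$ sets of width at most $(1-\gamma)e/4$, then $E_t>e$ for at most $2|\mathbb A|NH$ times $t$.*

*(b) Let $B$ have width at most $e/(4H)$, and let $w\in\mathbb A^H$. At most $2H$ times $t$ satisfy $x_t\in B$, $(a_t,\dots,a_{t+H-1})=w$ and $E_t>e$.*

*(c) If $\tau=(1-\gamma)e/4$ and $N$ is as in (a), then $N_\infty\le|\mathbb A|N\big(2H+8/(1-\gamma)+1\big)$.*

*Proof* (a) Divide the times into $|\mathbb A|N$ classes according to the action and a covering set that contains the state. Let $k_j$ be the number of times with $E_t>\bar e_j$, where $\bar e_j=\gamma^jV_b+3e/4$. Then $k_0=0$.

Within one class, consider the times at which the error exceeds $\bar e_{j+1}$. If such a time $t'$ is followed by at least two others, then (6) gives $E_{t'+1}>\bar e_j$. Thus $k_{j+1}\le k_j+2|\mathbb A|N$. Since $\bar e_H\le e$, the claim follows.

(b) Otherwise we could select such times $t_0>t_1>\dots>t_H$ with consecutive differences at least 2. By (2) and (6), for $0\le j<H$,

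$$
E_{t_j+j}\le\gamma E_{t_{j+1}+j+1}+\gamma^{-j}\frac e{2H}+\tau .
$$

Multiplying by $\gamma^j$ and summing gives $E_{t_0}\le\gamma^HV_b+e/2+\tau/(1-\gamma)\le e$, a contradiction.

(c) For a stored kernel $(x_t,a_t,v)$, put $h=v-Q(x_t,a_t)$. Since $v<q_t$, we have $0\le h\le E_t$. Part (a) counts the kernels with $E_t>e$.

If a later kernel in the same class has values $v'$ and $h'$, the storage rule gives $v'<v+\tau/4-\tau$, and so $h'<h-\tau/2$. Each class therefore has at most $2e/\tau+1$ kernels with $E_t\le e$. □

Covering all of $\mathbb X$ in part (a) gives a bound that holds for every reward:

$$
\mathrm{AMC}(e)\le C\,e^{-n/\theta}H(e)\qquad\text{if }\tau\le(1-\gamma)e/4 .\tag{7}
$$

### 6.2 The probability of near-ties

For a trajectory $u$, let $\mu_u$ be the measure on $\mathbb X\times\mathbb A$ that places mass $\gamma^t$ at its $t$-th state-action pair, for each $t\ge0$. The return of $u$ is $\mu_u(r)=\int r\,d\mu_u$.

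**Definition 3** (Forks) A *fork* at $x$ is a pair $(u,u')$ of trajectories from $x$ with different first actions. It is $e$-optimal if both trajectories are. Its *difference* is $\nu=\mu_u-\mu_{u'}$. For an integer $\Gamma$, we say that $m$ forks are *$\Gamma$-independent* if the matrix $(\nu_i(\psi_j))_{i\le m,\,j\le\Gamma}$ has an $m\times m$ minor of absolute value at least $1/\Gamma$.

If two actions have gap at most $e$ at $x$, continuing each of them optimally gives an $e$-optimal fork at $x$.

Since the span of the $\psi_j$ is dense, forks with linearly independent differences are $\Gamma$-independent for all large $\Gamma$. The minors are continuous in the forks. Hence one value of $\Gamma$ serves for any compact family of tuples with linearly independent differences.

**Lemma 2** *Fix states $x_1,\dots,x_m$ and $e>0$. The probability that there exist $\Gamma$-independent $e$-optimal forks at $x_1,\dots,x_m$ is at most $C(e/\sigma)^m$, where $C$ depends only on $m$, $\Gamma$ and $\gamma$.*

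*Proof* By compactness, the event is closed in $(\xi_j)$. By a union bound, we may fix the set $I$ of columns of the minor. Condition on all $\xi_j$ with $j\notin I$. The vector $c=(\sigma\xi_j)_{j\in I}$ is uniform on $[-\sigma,\sigma]^m$. Write $V_c$ for the corresponding optimal value function, and put

$$
F(c)=\sum_{i=1}^mV_c(x_i),\qquad \mathcal D(c)=\{v\in\mathbb R^m: F(c')\ge F(c)+v\cdot(c'-c)-me\ \text{ for all }c'\}.
$$

The set $\mathcal D(c)$ is convex. Select one $e$-optimal trajectory from each $x_i$. Their total return is an affine function of $c'$ that lies below $F$ and is within $me$ of $F$ at $c$. Its slope therefore belongs to $\mathcal D(c)$. The slope has norm at most $m/(1-\gamma)$.

Suppose that the forks $(u_i,u_i')$ exist at $c$. First select all the $u_i'$, and then make the $m$ selections in which a single $u_i'$ is replaced by $u_i$. The resulting $m+1$ slopes span a simplex of volume at least $1/(m!\,\Gamma)$ inside the ball of radius $m/(1-\gamma)$. This simplex contains a ball of radius $2\kappa$, for some $\kappa=\kappa(m,\Gamma,\gamma)>0$. So $\mathcal D(c)$ contains the closed $\kappa$-ball around a point $v$ of a fixed finite $\kappa$-net of the large ball.

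If $c$ and $c'$ both have this property for the same $v$, then

$$
F(c')\ge F(c)+v\cdot(c'-c)+\kappa|c'-c|-me ,
$$

and the same holds with $c$ and $c'$ exchanged. Adding the two inequalities gives $|c-c'|\le me/\kappa$. Each $v$ thus accounts for probability at most $(me/(2\kappa\sigma))^m$. □

The junction hypothesis provides the independence that Lemma 2 needs.

**Lemma 3** *Let $\mathcal P$ be the family of all paths or the family of optimal paths. Suppose that no state has two cycles in $\mathcal P$ with different first actions. Then forks in $\mathcal P$ at distinct states $x_1,\dots,x_m$ have linearly independent differences.*

*Proof* In each fork $(u_i,u_i')$, at least one of the two first actions begins no cycle of $\mathcal P$ at $x_i$. After exchanging the trajectories if necessary, this is the first action $a_i$ of $u_i$. Put $z_i=(x_i,a_i)$.

Suppose that $\sum_ic_i\nu_i=0$ and that $I=\{i:c_i\ne0\}$ is nonempty. Reachability by paths of $\mathcal P$ is a preorder on the states $x_i$, $i\in I$. Choose a class $I_0\subset I$ of mutually reachable states that cannot be reached from any state indexed by $I\setminus I_0$.

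A trajectory of $\mathcal P$ that uses $z_j$, with $j\in I_0$, never afterwards visits a state indexed by $I_0$. Otherwise $a_j$ would begin a cycle at $x_j$. Hence, for $i,j\in I_0$,

$$
\mu_{u_i}(\{z_j\})=\mathbb I\{i=j\},\qquad \sum_{j\in I_0}\mu_{u_i'}(\{z_j\})\le\gamma .
$$

The forks indexed by $I\setminus I_0$ put no mass on these pairs. Evaluating $\sum_ic_i\nu_i$ at $z_j$ therefore gives $c_j=\sum_{i\in I_0}c_i\mu_{u_i'}(\{z_j\})$. It follows that $\sum_{I_0}|c_j|\le\gamma\sum_{I_0}|c_i|$, a contradiction. □

### 6.3 The size of the set of near-optimal paths

**Lemma 4** *Let $x\in\mathbb X$, $K\ge1$ and $\delta\ge0$. Suppose that sets $S_1,\dots,S_m$, possibly empty, have the following properties.*

*(i) Every state that is reachable from $x$ in fewer than $K$ steps, and has two actions of gap at most $\delta$, lies in some $S_i$.*

*(ii) For each $i$, all $\delta$-paths of length between 1 and $K$ that start and end in $S_i$ have the same first action.*

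*Then there are at most $(K|\mathbb A|+1)^m$ $\delta$-paths of length $K$ from $x$.*

*Proof* For each $i$, record the last time in $\{0,\dots,K-1\}$ at which the path is in $S_i$ and the action taken then, or record that there is no such time. There are at most $(K|\mathbb A|+1)^m$ possible records.

Suppose that two paths with the same record first differ in their action at time $t$. By (i), their common state at that time lies in some $S_i$. If $t$ is the recorded time for $S_i$, the two actions agree. Otherwise both paths return to $S_i$, and the two actions agree by (ii). Either case is a contradiction. □

The next definition collects the properties of a reward that the mistake bound uses.

**Definition 4** (Regular Reward) Let $s\in(0,n]$, $\eta>0$, $\Gamma\in\mathbb N$ and $\delta\in(0,1]$. Put $T(\rho)=\lceil\Gamma\log_2(2/\rho)\rceil$. A reward is *$(s,\eta,\Gamma,\delta)$-regular* if the following hold.

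- **(R1)** For every $H\ge1$ and every $B\subset\mathbb X$ of width at most $\delta\gamma^H$, at most $\Gamma\gamma^{-\eta H}$ words of length $H$ form a $\delta$-path from some point of $B$.
- **(R2)** For every $\rho\in(0,1]$, the endpoints of all $\delta$-paths of length $T(\rho)$ can be covered by at most $\Gamma\delta^{-n/\theta}\rho^{-s}$ sets of diameter at most $\rho$.
- **(R3)** Every single $\delta$-optimal fork is $\Gamma$-independent.

All three properties persist when $\Gamma$ increases. The first two follow from conditions at a single time scale. Let $c_n=4(10\sqrt n)^n$.

**Lemma 5** *Fix $s$, $\eta$ and integers $K,M\ge1$ with $M\le\gamma^{-\eta K}$. There are $\delta_0\in(0,1]$ and $\Gamma$, independent of the reward, such that (R1) and (R2) hold whenever $\delta\le\delta_0$ and the following two conditions are met.*

*(a) For every $B\subset\mathbb X$ of width at most $\delta$, at most $M$ words of length $K$ form a $\delta$-path from some point of $B$.*

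*(b) Either $s=n$, or $M\beta^{Ks}\le1/2$, or the plant is smooth and $\Psi_s(Df_w(x))\le1/(c_nM)$ for every $\delta$-path $(x,w)$ of length $K$.*

*Proof* By (2), the images of a set of width $\delta\gamma^H$ have width at most $\delta$ for $H$ steps. Applying (a) to successive blocks of length $K$ bounds the number of words by $M^{\lfloor H/K\rfloor}|\mathbb A|^K\le|\mathbb A|^K\gamma^{-\eta H}$. This proves (R1).

Property (R2) is immediate if $s=n$, so consider the other two cases. Put $\rho_0=(\delta/L)^{1/\theta}\le1$.

*One block.* We construct $\lambda_0>0$ and numbers $\lambda(x,w)\ge\lambda_0$, for $w\in\mathbb A^K$, with the following property. To each $B\subset\mathbb X$ with an assigned size $\rho\in[\operatorname{diam}B,\rho_0]$, $\rho>0$, we can attach finitely many subsets of $\mathbb X$, called its children. Each child has an assigned size that is at least its diameter, and:

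- for every $\delta$-path $(x,w)$ of length $K$ with $x\in B$, the point $f_w(x)$ lies in a child of size $\lambda(x,w)\rho$;
- the $s$-th powers of the sizes of the children sum to at most $\rho^s/2$.

If $M\beta^{Ks}\le1/2$, take $\lambda=\lambda_0=\beta^K$ and use the sets $f_w(B)$ for the at most $M$ words in (a).

In the smooth case, let $l=\lceil s\rceil-1$, and write $\chi_i$ for the singular values of $Df_w(x)$. Choose $\lambda_0\in(0,1]$ so that $\lambda_0^{s-l}\max\{1,\chi_1\}^l\le1/(c_nM)$ for all $x\in\mathbb X$ and $w\in\mathbb A^K$. Put $\lambda^\circ(x,w)=\max\{\chi_{l+1},\lambda_0\}$, and let $\lambda(x,w)$ be the power of two in $[\lambda^\circ,2\lambda^\circ)$. On a $\delta$-path,

$$
\lambda^s\prod_{i=1}^n\max\{1,\chi_i/\lambda\}=\lambda^{s-l}\prod_{i\le l}\max\{\lambda,\chi_i\}\le\frac{2^n}{c_nM}.\tag{8}
$$

The inequality follows from (b) if $\chi_{l+1}\ge\lambda_0$, and from the choice of $\lambda_0$ otherwise.

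By uniform continuity we can take $\delta_0$ so small that, for all $w\in\mathbb A^K$ and all $x,y\in\mathbb X$ within distance $\rho_0$,

$$
\lambda^\circ(x,w)<2\lambda^\circ(y,w),\qquad |f_w(y)-f_w(x)-Df_w(x)(y-x)|\le\lambda_0|y-x| .
$$

Group the $\delta$-paths of length $K$ from $B$ according to the pair $(w,\lambda)$. There are at most $2M$ groups. In each group, linearize at one of its initial states. The endpoints of the group lie in a box with half-sides $(\chi_i+\lambda)\rho$. This box can be covered by at most $(5\sqrt n)^n\prod_i\max\{1,\chi_i/\lambda\}$ cubes of diameter $\lambda\rho$. Take their intersections with $\mathbb X$ as children of size $\lambda\rho$. By (8), the sum of the $s$-th powers of the sizes is at most

$$
2M\,(5\sqrt n)^n\,\frac{2^n}{c_nM}\,\rho^s=\frac{\rho^s}2 .
$$

In both cases, $\lambda(x,w)\le2^{-1/s}$ on $\delta$-paths.

*Iteration.* Cover $\mathbb X$ by $C\rho_0^{-n}$ subsets of size $\rho_0$, and generate children repeatedly. The $s$-th powers of the sizes of all nodes of the resulting forest sum to at most $2C\rho_0^{-n}$. For $\rho\ge\rho_0$, the roots already give (R2).

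Let $\rho<\rho_0$, and let $y$ be the endpoint of a $\delta$-path of length at least $K\lceil s\log_2(1/\rho)\rceil$. Following only the last $j$ blocks of this path places $y$ in a node whose size is $\rho_0$ times the product of $\lambda$ over these blocks. When $j$ increases by one, this size is multiplied by a factor in $[\lambda_0,2^{-1/s}]$. For some $j$ it therefore lies in $(\lambda_0\rho,\rho]$.

The forest has at most $2C\rho_0^{-n}(\lambda_0\rho)^{-s}$ nodes with size in this range. This proves (R2) for a large enough $\Gamma\ge Kn$. □

### 6.4 Mistake bounds for regular rewards

We now count the cells in which a mistake can occur. The set covered in (R2) depends on the random reward, so Lemma 2 cannot be applied to its cells directly. We first reveal enough of the reward to fix a suitable set of cells, and then use the remaining randomness to bound the near-ties.

**Lemma 6** *Fix $s,\eta,\Gamma$. For every $0<\delta\le\sigma$ and $p\in(0,1)$ there is an event of probability at least $1-p$ on which the following holds. If $r$ is $(s,\eta,\Gamma,\delta)$-regular, then, with $R=Cp^{-1}\delta^{-3n/\theta}$ and for every initial state:*

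*(a) $\mathrm{PMC}(\epsilon)\le R\,\epsilon^{-(s/\theta-1)_+-2\eta}$ for $\epsilon$ and $\tau$ as in (4).*

*(b) $N_\infty\le R\,\tau^{-s/\theta-\eta}$ for $\tau$ as in (5).*

*(c) If $s\le\theta/4$ and $\eta\le1/4$, then $\mathrm{AMC}(0)\le R$ for all $\tau\le\tau_0$, where $\tau_0>0$ does not depend on the initial state.*

*Proof* *Step 1: conditioning.* Let $N=\lceil8\sigma/((1-\gamma)\delta)\rceil$, and divide $[-1,1]$ into $N$ equal intervals. Let $\bar r$ be the reward obtained by rounding each $\xi_j$ to the midpoint of its interval. Given the rounded coefficients, $r$ again has the form (3), with base reward $\bar r$ and amplitude $\sigma/N\ge(1-\gamma)\delta/9$. The gaps of $r$ and $\bar r$ differ by at most $2\sigma/(N(1-\gamma))\le\delta/4$.

Call an integer $i$ a *level* if $e_i=2^{-i}\le\delta/4$. For each level define

$$
H_i=H(e_i),\qquad L\rho_i^\theta=\delta\gamma^{H_i}/H_i,\qquad T_i=T(\rho_i).
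$$

Both $H_i$ and $T_i$ are nondecreasing and at most $Ci$. Also $\rho_i^{-\theta}\le Ci/(\delta e_i)$.

Fix a grid of closed cubes of diameter $\rho_i$. Its *cells* are the nonempty intersections of the cubes with $\mathbb X$, and we fix a representative point in each. A cell has width at most $\min\{\delta\gamma^{H_i},e_i/(4H_i)\}$.

Let $\mathcal C_i$ be the set of cells that contain the endpoint of a $(\delta/2)$-path of length $T_i$ for the reward $\bar r$. Call a cell of $\mathcal C_i$ *marked* if its representative carries a $\Gamma$-independent fork that is $3e_i$-optimal for $r$. Let $m_i$ be the number of marked cells.

The set $\mathcal C_i$ is determined by $\bar r$. By Lemma 2, the conditional expectation of $m_i$ is at most $C(e_i/\delta)|\mathcal C_i|$. Markov's inequality and $\sum_{i\ge2}i^{-2}<1$ show that, with probability at least $1-p$,

$$
m_i\le C\,\frac{i^2e_i}{p\delta}\,|\mathcal C_i|\qquad\text{at every level.}
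$$

This is the event in the statement. From now on, suppose that it occurs and that $r$ is regular. A $(\delta/2)$-path for $\bar r$ is a $\delta$-path for $r$. Hence (R2) gives $|\mathcal C_i|\le C\delta^{-n/\theta}\rho_i^{-s}$, and so

$$
m_i\le Cp^{-1}\delta^{-3n/\theta}\,i^{2+n/\theta}\,e_i^{1-s/\theta}.\tag{9}
$$

*Step 2: counting mistakes.* Let $I$ be a level, and suppose that $\tau\le(1-\gamma)e_I/4$. Call a time *coarse* if $g_t>\delta/4$. By (7) there are at most $C\delta^{-2n/\theta}$ coarse times. Call $t$ *clean* if $t\ge T_I$ and the interval $[t-T_I,t+H_I)$ contains no coarse time. At most $C\delta^{-2n/\theta}I$ times are not clean.

Let $i\le I$ be a level, and let $t$ be a clean time with $0<g_t\le2e_i$. The preceding $T_i$ steps form a $(\delta/2)$-path for $\bar r$, so $x_t$ lies in a cell $B\in\mathcal C_i$. At the representative of $B$, both $a_t$ and an action that is optimal at $x_t$ have gap at most $3e_i\le\delta$. By (R3), the cell $B$ is marked.

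By (R1), the word $(a_t,\dots,a_{t+H_i-1})$ is one of at most $Ce_i^{-\eta}$ words determined by $B$. By Lemma 1(b), each pair of a cell and a word accounts for at most $2H_i$ times with $g_t>e_i$. Thus at most $Ci\,m_ie_i^{-\eta}$ clean times have $g_t\in(e_i,2e_i]$. Summing over the levels, we obtain

$$
\mathrm{AMC}(e_I)\le C\delta^{-2n/\theta}I+Cp^{-1}\delta^{-3n/\theta}\sum_{i=1}^{I}i^{3+n/\theta}\,e_i^{1-s/\theta-\eta}.\tag{10}
$$

*Step 3: conclusions.* For (a), let $e$ be the power of two in $((1-\gamma)\epsilon/4,(1-\gamma)\epsilon/2]$. Then $\tau\le(1-\gamma)e/4$. If $e>\delta/4$, then (7) gives $\mathrm{AMC}(e)\le C\delta^{-2n/\theta}$. Otherwise $e=e_I$ for a level $I$, and (10) applies. Now use (1), and absorb the powers of $\log(2/\epsilon)$ into $C\epsilon^{-\eta}$.

For (b), define $\rho$ by $L\rho^\theta=\tau/4$. If $\tau>(1-\gamma)\delta/16$, then $C\delta^{-n/\theta}$ sets of diameter $\rho$ cover $\mathbb X$. Otherwise (7) again bounds the number of coarse times. All but $C\delta^{-2n/\theta}T(\rho)$ visited states are then endpoints of $\delta$-paths of length $T(\rho)$, to which (R2) applies. In both cases the visited states are covered by $C\delta^{-2n/\theta}\tau^{-s/\theta}$ sets of width $\tau/4$. Lemma 1(c) gives the claim.

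For (c), the bound (9) shows that $m_I<1$ at some level $I\le C\log(2/(p\delta))$. Put $\tau_0=(1-\gamma)e_I/4$. No cell is marked at level $I$, so no clean time has $0<g_t\le2e_I$. The right-hand side of (10) therefore bounds $\mathrm{AMC}(0)$. It is at most $R$, because $1-s/\theta-\eta\ge1/2$. □

### 6.5 Proof of Theorems 1 and 2

In this subsection and the next, let $m=\lceil2n/\theta\rceil$ and $M_K=(K|\mathbb A|+1)^m$.

We begin with the choice of $K$. Let $s$ be admissible for $\mathcal P$, and let $\eta>0$. Since $M_K$ grows polynomially, there is a $K$ for which $M_K\le\gamma^{-\eta K}$ and

$$
s=n,\quad\text{or}\quad M_K\beta^{Ks}\le\tfrac12,\quad\text{or}\quad\max_{(x,w)\in\mathcal P,\ w\in\mathbb A^K}\Psi_s(Df_w(x))<\frac1{c_nM_K}.\tag{11}
$$

In case 1 of Definition 2, this follows from compactness and submultiplicativity, which make the maximum decay geometrically along multiples of $k$.

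*Proof of Theorem 1* *Step 1: optimal cycles.* Fix a state $x$. Suppose that $x$ is a tie. Take a stationary optimal policy $\pi$ and an optimal action $a\ne\pi(x)$. Compare the trajectory that plays $a$ and then follows $\pi$ with the one that follows $\pi$ throughout. They form an optimal fork whose difference has mass 1 at $(x,a)$, so this fork is $\Gamma$-independent for some $\Gamma$. Letting $e\to0$ in Lemma 2 shows that $x$ is almost surely not a tie.

There are at most countably many junctions, so almost surely none of them is a tie. Hence, almost surely,

$$
\text{no state has two optimal cycles with different first actions.}\tag{12}
$$

*Step 2: few reachable ties.* Fix $\Gamma$ and words $w_1,\dots,w_m$ of length at most $K$. Consider the event that, for some $x\in\mathbb X$, there are $\Gamma$-independent optimal forks at the states $f_{w_i}(x)$.

Take an $e$-net of $\mathbb X$ for $\omega$, with at most $Ce^{-n/\theta}$ points. Move $x$ to a nearby net point while keeping all action sequences. By Sect. 3.1, the moved forks are $2\gamma^{-K}e$-optimal. For small $e$ they are $2\Gamma$-independent, by uniform continuity of the minors. By Lemma 2, the event has probability at most $Ce^{m-n/\theta}$, which tends to zero with $e$.

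Take the union over all $\Gamma$ and all words, and apply Lemma 3 with (12). We conclude that, almost surely, fewer than $m$ distinct ties are reachable from any state.

*Step 3: regularity.* Fix a reward with the properties established in Steps 1 and 2. Let $s$ be admissible for its optimal paths, let $\eta>0$, and choose $K$ as in (11).

Apply Lemma 4 with $\delta=0$, taking the reachable ties as singleton sets $S_i$. Condition (ii) of that lemma follows from (12). Thus every state has at most $M_K$ optimal words of length $K$.

Condition (a) of Lemma 5 now holds with $M=M_K$ for all small $\delta$. Otherwise, along a sequence $\delta\to0$, the same $M_K+1$ words would form $\delta$-paths from sets that shrink to a single state. By continuity of $g$, they would all be optimal from that state. Condition (b) also holds for all small $\delta$, by (11), continuity and compactness.

By Lemma 3, every optimal fork has a nonzero difference. The compact sets of $\delta$-optimal forks decrease to the set of optimal forks as $\delta\to0$. For small $\delta$, therefore, all $\delta$-optimal forks have nonzero differences, and (R3) holds for some $\Gamma$.

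Together with Lemma 5, this shows that $r$ is $(s,\eta,\Gamma,\delta)$-regular for some integer $\Gamma$ and some rational $\delta\le\sigma$.

*Step 4: conclusion.* Almost surely, for each of the countably many rational choices of $(s,\eta,\Gamma,\delta)$ with $\delta\le\sigma$, the event of Lemma 6 occurs for some rational $p$. There are admissible rational numbers $s$ arbitrarily close to $d(f,r)$, and $\eta$ is arbitrary. Parts (a) and (b) of Lemma 6 give (4) and (5). □

*Proof of Theorem 2* Let $Y$ be the set of states that are isolated fixed points of some $f_w$ on $\mathbb X$. This set is countable and does not depend on $r$. By the argument of Step 1, it almost surely contains no tie.

Suppose that $d(f,r)=0$. Then either $\beta<1$, or there is a $k$ such that $\|Df_w(x)\|<1$ on all optimal paths of length $k$. In the second case, repeating an optimal cycle $k$ times gives a map whose derivative at the fixed point has norm below 1. In both cases every state on an optimal cycle belongs to $Y$, and (12) follows.

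This was the only use of the junction hypothesis. Repeat Steps 2–4 with a rational $s\le\theta/4$ and $\eta=1/4$, and apply Lemma 6(c). □

### 6.6 Proof of Theorem 3

Let $s$ be admissible for all paths, let $\eta'>0$, and choose $K$ as in (11) for $s$ and $\eta'$.

There is a $\rho_K>0$ such that any two paths with lengths in $[1,K]$, which start and end in a common set of diameter at most $2\rho_K$, have the same first action. Otherwise a limit of such pairs would be a junction.

By Lemma 3 and compactness, there is a $\Gamma$ such that every single fork is $\Gamma$-independent, and so are any $m$ forks at states that are pairwise at least $\rho_K$ apart. In particular, (R3) holds for every reward. The numbers $K$, $\rho_K$ and $\Gamma$ do not depend on $r_0$ or $\sigma$.

Let $\delta\le\sigma^2$ and $\delta'=5\gamma^{-K}\delta$. Take a $\delta$-net of $\mathbb X$ for $\omega$, with at most $C\delta^{-n/\theta}$ points. Call the reward *bad* if, from some net point, one can reach in fewer than $K$ steps $m$ states that are pairwise at least $\rho_K$ apart and each carry a $\delta'$-optimal fork. By Lemma 2 and $m\ge2n/\theta\ge2$,

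$$
\Pr(\text{bad})\le C\delta^{-n/\theta}(\delta/\sigma)^m\le C(\delta/\sigma^2)^{m/2}\le C\delta/\sigma^2 .
$$

Take $\delta=cp\sigma^2$, with $c\in(0,1]$ so small that this probability is at most $p/2$ and that $c\le\delta_0$ in Lemma 5.

Suppose that the reward is not bad, and let $x$ be a net point. Consider the states that are reachable from $x$ in fewer than $K$ steps and have two actions of gap at most $\delta'$. A maximal $\rho_K$-separated subset of them has fewer than $m$ points. They are therefore covered by fewer than $m$ balls of radius $\rho_K$. By Lemma 4, there are at most $M_K$ $\delta'$-paths of length $K$ from $x$.

A set $B$ of width at most $\delta$ lies within $\omega$-distance $2\delta$ of a net point $x$. By (2), a word of length $K$ that forms a $\delta$-path from a point of $B$ forms a $\delta'$-path from $x$. This gives condition (a) of Lemma 5, and (11) gives condition (b). So $r$ is $(s,\eta',\Gamma,\delta)$-regular, after enlarging $\Gamma$ independently of $r_0$, $\sigma$ and $p$.

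Apply Lemma 6 with $p/2$ in place of $p$. Its factor $R$ is at most $Cp^{-1}(p\sigma^2)^{-3n/\theta}\le C(p\sigma)^{-6n/\theta}$. Choosing $s$ close enough to $d(f)$ and $\eta'$ small enough gives all the claims. □

## 7 Proofs of the lower bounds

Both proofs use a standard change-of-model argument. Let an MDP with value $V$ be given, together with a set $U$ of state-action pairs. Suppose that a second MDP, with the same parameters and value $V'$, agrees with the first outside $U$. Suppose also that every trajectory from $x_0$ that avoids $U$ has

$$
V'(x_t)>V(x_t)+\epsilon\quad\text{for infinitely many }t.\tag{13}
$$

Then an $\epsilon$-sound learner almost surely uses $U$ in the first MDP. Indeed, the event that it avoids $U$ has the same probability in both MDPs. On this event $J_t\le V(x_t)$ for all $t$, so the learner makes infinitely many policy mistakes in the second MDP.

### 7.1 Proof of Theorem 4

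*The plant.* We use a solenoid. Let $b>d$ be a large integer, so that in particular $b\ge4$ and $\lambda=b^{-1/(d-1)}\le1/3$. On

$$
\mathbb X=\{(z,y)\in\mathbb C\times\mathbb C^b:|z|=1,\ |y|\le3/2\},
$$

let both actions $0$ and $1$ apply the map

$$
F(z,y)=(z^b,\ \lambda y+\zeta(z)),\qquad \zeta(z)=b^{-1/2}(z,z^2,\dots,z^b).
$$

This map is $3b$-Lipschitz and has countably many periodic points. Set $\beta=4b$, $\gamma=\beta^{-\theta}/2$, $\alpha=30$ and $[r_{\min},r_{\max}]=[-2,2]$. Since $\zeta$ is $b$-Lipschitz on the circle,

$$
|F^t(e^{i\varphi},y)-F^t(e^{i\varphi'},y)|\le3b^t|\varphi-\varphi'|.\tag{14}
$$

Extend $F$ by replacing $z$ with $z/|z|$. Then $DF^k$ has norm at most $4b^k$. On the hyperplane spanned by the radial direction and the $y$-directions, its norm is at most $\lambda^k$. So $\Psi_s(DF^k)\le4b^k\lambda^{k(s-1)}$ for $s\ge1$, and $d(f)\le d$.

*Separated curves.* Take a string $\mathbf a\in\{0,\dots,b-1\}^j$, extended by zeros. For $\varphi\in[0,\pi]$, put $\varphi_0=\varphi$ and $\varphi_t=(\varphi_{t-1}+2\pi\mathbf a_t)/b$, and define

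$$
P_{\mathbf a}(\varphi)=\Big(e^{i\varphi},\ \sum_{t\ge1}\lambda^{t-1}\zeta(e^{i\varphi_t})\Big).
$$

Each curve $P_{\mathbf a}$ is 3-Lipschitz. The map $\zeta$ sends distinct $b$-th roots of one number to orthogonal unit vectors. If $\mathbf a$ and $\mathbf a'$ first differ at position $t\le j$, then

$$
|P_{\mathbf a}(\varphi)-P_{\mathbf a'}(\varphi)|\ge\lambda^{t-1}\Big(\sqrt2-\frac{2\lambda}{1-\lambda}\Big)\ge\lambda^j .
$$

Since $|\varphi-\varphi'|\le2|e^{i\varphi}-e^{i\varphi'}|$ on $[0,\pi]$, distinct curves are at distance at least $\lambda^j/7$. Given a small $\rho$, take the largest $j$ with $\lambda^j\ge15\rho$. This gives $b^j\ge c\rho^{1-d}$ curves at mutual distance greater than $2\rho$. Here and below, $c>0$ does not depend on $\rho$ or $\epsilon$.

Choose $x_0$ so that its $z$-component has a dense orbit under $z\mapsto z^b$. For each $t$, this orbit comes arbitrarily close to $e^{i\varphi_t}$ infinitely often. After $t$ further steps, the state is within $3\lambda^t+o(1)$ of $P_{\mathbf a}(\varphi)$. So the $F$-orbit of $x_0$ visits every neighborhood of every point of these curves infinitely often.

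*The reward.* Let $r_0(x,0)=0$ and $r_0(x,1)=\operatorname{Re}z$. Every realization $r$ is 2-Lipschitz and within $1/20$ of $r_0$. The function

$$
G=r(\cdot,1)-r(\cdot,0)=Q(\cdot,1)-Q(\cdot,0)
$$

is 4-Lipschitz. Along each curve it passes from at least $0.9$ to at most $-0.9$. For small $\epsilon$, each curve therefore has a parameter interval of length $\epsilon/12$ on which $G\in[2\epsilon,3\epsilon]$.

Let $P$ be a point of such an arc, let $\rho\le\epsilon/5$, and let $U$ consist of the pairs $(x,0)$ with $|x-P|<\rho$. All these pairs have gap greater than $\epsilon$. An optimal policy never uses them, so any modification on $U$ has $V'\ge V$. To verify (13), it suffices by continuity to obtain $V'(P)\ge V(P)+2\epsilon$.

*The case $\theta=1$.* Take $\rho=\epsilon/5$ and one point $P$ on each arc. Add $25(\rho-|x-P|)_+$ to $r(x,0)$. The new reward is $\alpha$-Lipschitz, and $V'(P)\ge V(P)-3\epsilon+5\epsilon$. The sets $U$ are disjoint, so $\mathrm{AMC}(\epsilon)\ge c\,\epsilon^{1-d}$.

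*The case $\theta<1$.* Here $\gamma\to0$ and $\gamma b\to\infty$ as $b\to\infty$. Let $k$ be the largest integer with $\gamma^{k+1}\ge10\epsilon$, and let $\rho=b^{-k}$. For fixed large $b$, we have $\rho=o(\epsilon)$ as $\epsilon\to0$.

On each arc, select parameters $\varphi$ spaced $2\pi\rho$ apart and satisfying $\exp(ib^{k+1}\varphi)=-1$. In total this gives at least $c\,\epsilon\rho^{-d}$ points $P$ with disjoint sets $U$.

For each such $P$, define $f'(x,0)$ by multiplying the $z$-component of $F(x)$ by $\exp(i\pi(\rho-|x-P|)_+)$. This map has Lipschitz constant at most $3b+\pi\le\beta$. Put $x^-=F(P)$ and $x^+=f'(P,0)$. The $z$-component of $F^k(x^\pm)$ is $\pm1$.

We have $V=\sum_t\gamma^tW\circ F^t$, where $W=\max_ar(\cdot,a)$ is 2-Lipschitz and within $1/20$ of $(\operatorname{Re}z)_+$. Using (14) for the terms with $t<k$, we get, for large $b$,

$$
V(x^+)-V(x^-)\ge\gamma^k\Big(0.9-\frac{1.1\gamma}{1-\gamma}-\frac{6\pi}{\gamma b-1}\Big)\ge\frac{\gamma^k}2 .
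$$

Hence

$$
V'(P)\ge r(P,0)+\gamma V(x^+)\ge V(P)-3\epsilon+\gamma^{k+1}/2\ge V(P)+2\epsilon .
$$

It follows that $\mathrm{AMC}(\epsilon)\ge c\,\epsilon\rho^{-d}\ge c'\epsilon^{1-d\log_{1/\gamma}b}$. Since $\log_{1/\gamma}b\to1/\theta$ as $b\to\infty$, a large enough $b$ proves the theorem. □

### 7.2 Proof of Theorem 5

Let $\mathbb A=\{0,1\}^n\times\{0,1\}$ and $[r_{\min},r_{\max}]=[-1,1]$. With $x^{(1)}$ denoting the first coordinate, put

$$
f(x,(v,\iota))=(x+v)/2,\qquad r(x,(v,\iota))=-\iota\,x^{(1)} .
$$

Then $V=0$. Let $k$ be the largest integer with $(\gamma/2)^k>\epsilon$, and put $h=2^{-k}$. For small $\epsilon$ we have $k\ge2$.

Consider the dyadic cubes $B$ of side $h$ whose first coordinate ranges over $[2h,3h]$, and whose other lower corner coordinates are multiples of $3h$. There are at least $(2^k/3)^{n-1}$ of them, and their open $h$-neighborhoods are disjoint. For each $B$, let $U$ consist of the pairs with $\iota=1$ and $\operatorname{dist}(x,B)<h$. These pairs have gap greater than $h>\epsilon$.

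Add $4\iota\,(h-\operatorname{dist}(x,B))_+$ to the reward. The result is 5-Lipschitz, and it is at least $h$ on $B$ when $\iota=1$. From any state, $B$ can be reached in $k$ steps with zero reward. So $V'\ge\gamma^kh>\epsilon$ everywhere, and (13) holds.

Therefore $\mathrm{AMC}(\epsilon)\ge(2^k/3)^{n-1}$, which is the stated bound. □

## 8 Conclusion

For deterministic plants with at most countably many junctions, and for almost every reward, the state dimension in the exponent of the mistake bound can be replaced by the Lyapunov dimension, and the exponent can then be lowered by one, down to a floor of zero. The number of kernels is governed by the same dimension. This establishes, for the CRL algorithm, a quantitative form of the saving that Bernstein and Shimkin (2010) expected from adaptive resolution. We have not proved these bounds for ARL itself.

Several questions remain.

- The constants are obtained by compactness, and the factor in Theorem 3 is exponential in $n$. Explicit constants would show at which accuracy the smaller exponent takes effect.
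- Plants with a continuum of junctions, such as exactly reversible navigation, are not covered by Theorem 1.
- Under random disturbances, one would expect the entropy of the noise to enter the dimension.

## Appendix: Generic plants have no junctions

Let $\mathbb X$ be a compact convex set with nonempty interior. Let $\mathcal F$ be the set of $C^1$ plants that map $\mathbb X$ into its interior, with the $C^1$ topology. We show that the plants without junctions form a residual subset of $\mathcal F$.

The two cycles at a junction consist of distinct interior states $y_1,\dots,y_k$ and of relations $f(y_i,a)=y_j$ indexed by $k'$ distinct pairs $(i,a)$. Every state has at least one outgoing relation and the junction has at least two, so $k'\ge k+1$.

Fix such a pattern of relations, and a positive rational lower bound on the distances between the states. By compactness, the plants that realize the pattern with this separation form a closed subset of $\mathcal F$. There are countably many such subsets, so it remains to show that each has empty interior.

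Given $f\in\mathcal F$, let $\Pi$ be the finite-dimensional space of $\mathbb A$-tuples of polynomial maps of degree at most $k$. Consider the equations $f(y_i,a)+P_a(y_i)=y_j$, where the unknowns are $P\in\Pi$ and distinct interior states $y_1,\dots,y_k$. By polynomial interpolation, these equations have rank $nk'$ in $P$.

Their solutions thus form a $C^1$ manifold of dimension $\dim\Pi+nk-nk'<\dim\Pi$, whose projection to $\Pi$ has measure zero. Hence there are arbitrarily small $P$ for which $f+P\in\mathcal F$ does not realize the pattern.
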